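\documentclass[lettersize,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of Ultimate Boundedness for Vector-Field-Guided Constraint-Following Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector-field-guided constraint-following control steers an uncertain mechanical system along a geometric path. Yin, Li, Liu, Yao and Wang showed that its adaptive robust version makes the path-following and adaptive errors uniformly ultimately bounded. They assume a uniformly invertible nominal input gain, a one-sided bound on its perturbation, and an uncertainty envelope that is linear in unknown constants. This paper gives a short, self-contained proof for the same controller and assumptions. One linear differential inequality replaces the term-by-term expansion, the case analysis, the external boundedness theorem and the cascade step of the original argument. It also gives an ultimate path error of order $\kappa^{-1/2}$ in the feedback gain $\kappa$. The estimates hold for as long as the solution exists. For fully actuated systems with continuous data this is for all time, whereas the assumptions allow the remaining coordinates of an underactuated system to escape.
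\end{abstract}

\section{Introduction}
In geometric path following, a robot must reach a curve and travel along it, and the timing of the motion is left free. When the inputs are forces and the model is uncertain, exact convergence is generally out of reach. The natural guarantee is then an ultimate bound on the distance to the curve. A short derivation of such a bound is easier to check, and it shows how the design parameters affect the accuracy.

Two lines of research meet in this problem. The singularity-free guiding vector field (GVF) of \cite{yao} treats the path parameter as an extra state and supplies a desired velocity for open, closed and self-intersecting paths. Constraint-following control (CFC) enforces a velocity constraint through the dynamics, with extensions to unknown uncertainty bounds \cite{chen} and mismatched uncertainty \cite{yin2020}. Yin, Li, Liu, Yao and Wang \cite{source} took the GVF as the constraint. Their main result, \cite[Theorem~2]{source}, is the uniform ultimate boundedness of the path-following and adaptive errors under an adaptive robust controller.

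The proof in \cite{source} has two stages. The first expands the dynamics into nominal, matched and mismatched terms, and estimates the two feedback actions separately. It then distinguishes the branches of the control law and of the adaptive law, and applies the boundedness theory of \cite{corless}. The second stage passes the resulting velocity-error bound through another Lyapunov analysis, which bounds the distance to a lifted path, and projects back to the physical space. We know of no other proof of this theorem. The recent dynamics-level results in \cite{gool,xiao} also use two-stage arguments, and concern known models.

This article proves the theorem in one stage. Its contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{source}, a single quadratic function $V$ of all the errors is shown to satisfy $\dot V\le-\gamma V+D$ with explicit constants. Three observations make the proof short. The velocity-error equation is affine in the input, and the uncertainty assumptions bound exactly its slope and its offset. The two feedback actions together form one scalar gain. Both piecewise laws are instances of the same saturation, so one scalar inequality covers all their branches.
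\item Under the same assumptions, this inequality gives an exponential transient estimate and an ultimate path error $O(\kappa^{-1/2})$ as the feedback gain $\kappa$ grows. The bound derived in \cite{source} stops improving beyond a finite value of $\kappa$.
\end{itemize}
Existence of solutions is presupposed in \cite{source}. Our estimates hold on the whole interval of existence, and Proposition~\ref{prop:cont} separately describes when that interval is unbounded.

The tools are classical. The summands of $V$ are those of the two Lyapunov functions in \cite{source}. Adding the Lyapunov functions of successive layers is the standard device of backstepping \cite{kkk}, used for parameterized paths in \cite{skjetne}. Completing the square in a leakage term to reach a linear differential inequality comes from robust adaptive control \cite{ik}; the closest model for that step is the adaptive bounding design of \cite{poly}. What is offered here is the simpler argument obtained by combining these tools with the three observations above.

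Section~\ref{sec:prelim} specifies the system, the controller and the problem. Section~\ref{sec:main} contains the results and the short proof. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:concl} concludes.

{\it Notation}: The norm $\|\cdot\|$ is Euclidean, and $\dist(x,\mathcal S):=\inf_{p\in\mathcal S}\|x-p\|$. Positive definite matrices are symmetric. The smallest and largest eigenvalues of a symmetric matrix are $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$. Arguments of functions are omitted where they are clear.

\section{Preliminaries and problem formulation}\label{sec:prelim}
This section restates the setting of \cite{source}. Only definitions and assumptions are taken from that paper.

\subsection{Uncertain mechanical systems}
For $t\ge t_0\ge0$, consider
\begin{equation}\label{eq:sys}
M(q,\sigma,t)\ddot q+C(q,\dot q,\sigma,t)\dot q+g(q,\sigma,t)=B(q,\sigma,t)\tau,
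\end{equation}
where $q\in\R^n$, $\tau\in\R^m$, $m\le n$ and $M\succ0$. The uncertainty $\sigma(t)$ is measurable and takes values in an unknown compact set $\Sigma$. Each $X\in\{M,C,g,B\}$ is written as $X=\bar X+\Delta X$. The nominal part $\bar X$ is known and independent of $\sigma$, and $\bar M\succ0$. State trajectories are locally absolutely continuous, and relations involving their derivatives are understood almost everywhere.

\subsection{Guiding vector field}
A constant matrix $A\in\R^{m\times n}$ selects $m$ entries $\zeta:=Aq$ of $q$. The desired path $\mathcal P\subseteq\R^m$ is parameterized by a $C^2$ map $f:\R\to\R^m$. Let $K:=\operatorname{diag}(k_1,\dots,k_m)\succ0$ and $k_{\min}:=\min_ik_i$. For a virtual coordinate $w\in\R$, put
\[
\phi:=\zeta-f(w),\qquad a:=f'(w)^\top K\phi .
\]
The GVF of \cite{yao} prescribes a desired velocity $\chi^{\rm s}$ for $\zeta$ and an evolution law for $w$:
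\begin{equation}\label{eq:gvf}
\chi^{\rm s}:=(-1)^mf'(w)-K\phi,\qquad \dot w=(-1)^m+a .
\end{equation}

\subsection{Constraint-following control}
The constraint-following error is $\beta:=A\dot q-\chi^{\rm s}$. Thus $\dot\beta=A\ddot q-b$, where $b(q,\dot q,w)$ is the total time derivative of $\chi^{\rm s}$. Fix an $m\times m$ matrix $P\succ0$, and let
\[
G:=A\bar M^{-1}\bar B,\qquad \breve\beta:=G^\top P\beta .
\]

\begin{assump}\label{as:gain}
There is $\underline\lambda>0$ with $PGG^\top P\succeq\underline\lambda I$ for all $(q,t)$.
\end{assump}

In particular, $G$ is invertible, and $L:=G^{-1}A\bar M^{-1}$ satisfies $L\bar B=I$. With a gain $\kappa>0$, the nominal control actions are
\begin{equation}\label{eq:p12}
p_1:=G^{-1}b+L(\bar C\dot q+\bar g),\qquad p_2:=-\kappa\breve\beta .
\end{equation}
Let $H:=\bar MM^{-1}-I$. The matched uncertainties of \cite{source} are
\[
\check H:=LH,\quad \check B:=L\Delta B,\quad \check C:=L\Delta C,\quad \check g:=L\Delta g .
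\]
The remaining assumptions concern the quantities
\begin{align*}
W&:=\check B+\check HB,\\
d&:=\check H(Bp_1-C\dot q-g)+\check Bp_1-\check C\dot q-\check g .
\end{align*}

\begin{assump}\label{as:W}
There is a possibly unknown $\rho_W>-1$ with $\frac12(W+W^\top)\succeq\rho_WI$ for all $(q,t)$ and $\sigma\in\Sigma$. We write $c:=1+\rho_W>0$.
\end{assump}

\begin{assump}\label{as:env}
There are a possibly unknown $\alpha\in(0,\infty)^k$ and a known function $\breve\Pi(q,\dot q,w,t)\in[0,\infty)^k$ with $\|d\|\le c\,\alpha^\top\breve\Pi$ for all $(q,\dot q,w,t)$ and $\sigma\in\Sigma$.
\end{assump}

These are Assumptions 2--4 of \cite{source}. The adaptive robust control of that paper is
\begin{equation}\label{eq:control}
\tau=p_1+p_2+p_3,\qquad p_3:=-\eta\,(\hat\alpha^\top\breve\Pi)\,\upsilon,
\end{equation}
where $\upsilon:=(\hat\alpha^\top\breve\Pi)\breve\beta$, and $\eta$ equals $1/\|\upsilon\|$ if $\|\upsilon\|>\mu$ and $1/\mu$ otherwise. The estimate $\hat\alpha$ starts in $(0,\infty)^k$ and obeys
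\begin{equation}\label{eq:adapt}
\dot{\hat\alpha}=
\begin{cases}
\ell_1\breve\Pi\|\breve\beta\|-\ell_2\hat\alpha,&\|\breve\Pi\|\|\breve\beta\|>\varepsilon,\\
\ell_1\breve\Pi\|\breve\Pi\|\|\breve\beta\|^2/\varepsilon-\ell_2\hat\alpha,&\text{otherwise}.
\end{cases}
\end{equation}
The constants $\mu,\varepsilon,\ell_1,\ell_2>0$ are arbitrary.

\subsection{Problem formulation}
Let $\tilde\alpha:=\hat\alpha-\alpha$. An error signal is \emph{uniformly ultimately bounded} if there is a constant $E$ with the following property. For each $R>0$ there is a $T$, independent of $t_0$ and $\sigma(\cdot)$, such that $\|(\phi,\beta,\tilde\alpha)(t_0)\|\le R$ forces the signal to be at most $E$ at all times $t\ge t_0+T$ in the interval of existence. Every bounded set of initial states $(q,\dot q,w,\hat\alpha)$ is covered by some $R$.

The problem is to establish this property for the path-following error $\dist(\zeta,\mathcal P)$ and the adaptive error $\|\tilde\alpha\|$ under Assumptions~\ref{as:gain}--\ref{as:env}.

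\section{Main results}\label{sec:main}
\subsection{Error analysis}
Put $\theta:=\kappa\underline\lambda$. The inclusion $f(w)\in\mathcal P$ and Assumption~\ref{as:gain} give, respectively,
\begin{equation}\label{eq:basic}
\dist(\zeta,\mathcal P)\le\|\phi\|,\qquad \kappa\|\breve\beta\|^2\ge\theta\|\beta\|^2 .
\end{equation}
The dynamics enter only through the next proposition. Its first part is the dissipation inequality of \cite{source}, derived here directly.

\begin{proposition}[Error dynamics]\label{prop:err}
Under Assumption~\ref{as:gain}, for any input $\tau$,
\begin{align}
2\phi^\top K\dot\phi&\le\|\beta\|^2-\|K\phi\|^2-2a^2,\label{eq:phi}\\
G^{-1}\dot\beta&=d+(I+W)(\tau-p_1).\label{eq:beta}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:gvf}, $\dot\phi=\beta-K\phi-af'(w)$. Multiplying by $2(K\phi)^\top$ and using $2(K\phi)^\top\beta\le\|K\phi\|^2+\|\beta\|^2$ gives \eqref{eq:phi}.

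Write \eqref{eq:sys} as $\bar M\ddot q=(I+H)(B\tau-C\dot q-g)$. Multiply by $L$, noting that $L\bar M=G^{-1}A$ and $LB=I+\check B$. Then subtract $G^{-1}b=p_1-L(\bar C\dot q+\bar g)$ to get
\[
G^{-1}\dot\beta=\tau-p_1+\check B\tau-\check C\dot q-\check g+\check H(B\tau-C\dot q-g).
\]
This is affine in $\tau$, with slope $I+W$ and value $d$ at $\tau=p_1$.
\end{proof}

\subsection{Nominal path-following control}
The nominal result \cite[Theorem~1]{source} follows at once, with a rate. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Exponential decay for nominal systems]\label{thm:nom}
Let Assumption~\ref{as:gain} hold, let all uncertain parts vanish, and let $\tau=p_1+p_2$. Put $U:=\theta\phi^\top K\phi+\beta^\top P\beta$ and $\gamma_0:=\min\{k_{\min},\theta/\lambda_M(P)\}$. On its interval of existence, every solution satisfies
\[
\theta k_{\min}\dist(\zeta(t),\mathcal P)^2\le U(t)\le U(t_0)e^{-\gamma_0(t-t_0)} .
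\]
\end{theorem}

\begin{proof}
Here $W=0$ and $d=0$, so \eqref{eq:beta} gives $\beta^\top P\dot\beta=-\kappa\|\breve\beta\|^2$. By \eqref{eq:basic} and \eqref{eq:phi}, $\dot U\le-\theta\|K\phi\|^2-\theta\|\beta\|^2\le-\gamma_0U$. Integrate and use \eqref{eq:basic}.
\end{proof}

\subsection{Adaptive robust path-following control}
For the uncertain system, define
\begin{align*}
V&:=\theta\,\phi^\top K\phi+c^{-1}\beta^\top P\beta+\ell_1^{-1}\|\tilde\alpha\|^2,\\
\gamma&:=\min\{k_{\min},\ c\theta/\lambda_M(P),\ \ell_2\},\\
D&:=\tfrac12(\mu+\varepsilon\|\alpha\|)+\ell_1^{-1}\ell_2\|\alpha\|^2 .
\end{align*}
The following is \cite[Theorem~2]{source} with explicit constants.

\begin{theorem}[Ultimate boundedness for uncertain systems]\label{thm:main}
Under Assumptions~\ref{as:gain}--\ref{as:env}, every solution of the closed loop \eqref{eq:sys}, \eqref{eq:gvf}, \eqref{eq:control}, \eqref{eq:adapt} satisfies, on its interval of existence,
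\begin{equation}\label{eq:main}
V(t)\le V(t_0)e^{-\gamma(t-t_0)}+D/\gamma
\end{equation}
and
\begin{equation}\label{eq:errors}
\dist(\zeta,\mathcal P)^2\le\frac{V}{\theta k_{\min}},\qquad \|\hat\alpha-\alpha\|^2\le\ell_1V .
\end{equation}
Hence $\dist(\zeta,\mathcal P)$ and $\|\hat\alpha-\alpha\|$ are uniformly ultimately bounded.
\end{theorem}

\begin{proof}
For $x\ge0$ and $\delta>0$, let $s_\delta(x):=\min\{1,x/\delta\}$. Then
\begin{equation}\label{eq:sat}
x\,(1-s_\delta(x))=\max\{0,\,x-x^2/\delta\}\le\delta/4 .
\end{equation}
Put $y:=\|\breve\beta\|\breve\Pi$, $r:=\hat\alpha^\top y$ and $s:=s_\varepsilon(\|y\|)\in[0,1]$. The laws \eqref{eq:control} and \eqref{eq:adapt} read
\[
\tau-p_1=-\nu\breve\beta,\qquad \dot{\hat\alpha}=\ell_1sy-\ell_2\hat\alpha,
\]
with the scalar gain $\nu:=\kappa+\eta(\hat\alpha^\top\breve\Pi)^2>0$. The entries of $e^{\ell_2t}\hat\alpha$ are nondecreasing, so $\hat\alpha$ stays positive. Therefore $r=\|\upsilon\|\ge0$ and $\nu\|\breve\beta\|^2=\kappa\|\breve\beta\|^2+rs_\mu(r)$.

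Multiply \eqref{eq:beta} by $c^{-1}\breve\beta^\top=c^{-1}\beta^\top PG$. Assumptions~\ref{as:W} and~\ref{as:env}, followed by \eqref{eq:basic}, give
\begin{equation}\label{eq:one}
\begin{aligned}
c^{-1}\beta^\top P\dot\beta&\le\alpha^\top y-\nu\|\breve\beta\|^2\\
&\le\alpha^\top y-rs_\mu(r)-\theta\|\beta\|^2 .
\end{aligned}
\end{equation}
Since $sr\le r$ and $2\tilde\alpha^\top\hat\alpha=\|\tilde\alpha\|^2+\|\hat\alpha\|^2-\|\alpha\|^2$,
\begin{equation}\label{eq:two}
\ell_1^{-1}\tilde\alpha^\top\dot{\hat\alpha}\le r-s\,\alpha^\top y+\frac{\ell_2}{2\ell_1}\bigl(\|\alpha\|^2-\|\tilde\alpha\|^2\bigr).
\end{equation}
By \eqref{eq:sat} and $\alpha^\top y\le\|\alpha\|\|y\|$, the terms containing $r$ or $y$ in \eqref{eq:one} and \eqref{eq:two} add up to
\[
r\,(1-s_\mu(r))+(1-s)\,\alpha^\top y\le\tfrac14(\mu+\varepsilon\|\alpha\|).
\]
Adding \eqref{eq:phi}, \eqref{eq:one} and \eqref{eq:two} with weights $\theta$, $2$ and $2$ thus yields
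\begin{equation}\label{eq:diss}
\begin{aligned}
\dot V+2\theta a^2&\le D-\theta\|K\phi\|^2-\theta\|\beta\|^2-\ell_1^{-1}\ell_2\|\tilde\alpha\|^2\\
&\le D-\gamma V .
\end{aligned}
\end{equation}
So $e^{\gamma t}(V-D/\gamma)$ is nonincreasing, which gives \eqref{eq:main}. The bounds \eqref{eq:errors} follow from \eqref{eq:basic} and the definition of $V$.

Finally, $V$ is a constant quadratic form in $(\phi,\beta,\tilde\alpha)$. Let $\Lambda$ be its largest eigenvalue. If the initial errors have norm at most $R$, then \eqref{eq:main} gives $V(t)\le2D/\gamma$ whenever $t-t_0\ge\gamma^{-1}\ln(1+\gamma\Lambda R^2/D)$. Together with \eqref{eq:errors}, this is uniform ultimate boundedness.
\end{proof}

\begin{remark}
The proof rests only on \eqref{eq:basic} and Proposition~\ref{prop:err}, and uses no cited result. The mismatched uncertainties never need to be introduced, because multiplication by $L$ produces the matched ones directly. No condition on the gains arises, because the weight $\theta$ scales the coupling term in \eqref{eq:phi} to half of the available damping. The uniform boundedness of $(\beta,\tilde\alpha)$, obtained along the way in \cite{source}, is also contained in \eqref{eq:main}.
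\end{remark}

\begin{remark}
For a solution defined on $[t_0,\infty)$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:kappa}
\limsup_{t\to\infty}\dist(\zeta(t),\mathcal P)\le\sqrt{\frac{D}{\gamma\,\kappa\,\underline\lambda\,k_{\min}}}.
\end{equation}
With the other data fixed, $D$ is independent of $\kappa$ and $\gamma$ is nondecreasing in $\kappa$. The bound is therefore $O(\kappa^{-1/2})$ as $\kappa\to\infty$. The radius in the appendix of \cite{source} depends on $\kappa$ only through $\min\{\kappa\underline\lambda,\ell_2/\ell_1\}$, so it is constant for large $\kappa$.
\end{remark}

The term $2\theta a^2$ in \eqref{eq:diss} has not been used so far. It gives the following supplement, by the Cauchy--Schwarz argument that \cite{source} applies to the kinematic subsystem.

\begin{proposition}[Continuation of solutions]\label{prop:cont}
In the setting of Theorem~\ref{thm:main}, the signals $\zeta$, $\dot\zeta$, $w$ and $\hat\alpha$ are bounded on every bounded part of the interval of existence. Suppose also that $M,C,g,B$, their nominal parts and $\breve\Pi$ are continuous. Then a maximal solution is defined on $[t_0,\infty)$ unless the entries of $(q,\dot q)$ outside $(\zeta,\dot\zeta)$ become unbounded in finite time. In particular, it is defined on $[t_0,\infty)$ if $m=n$.
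\end{proposition}

\begin{proof}
The argument is given in the Appendix.
\end{proof}

\section{Analytical examples}\label{sec:ex}
\subsection{An underactuated aircraft system}
Consider the planar vertical take-off and landing aircraft of \cite{source}, with position $\zeta\in\R^2$ and roll angle $\vartheta$:
\begin{gather*}
m_{\rm a}\bigl(\ddot\zeta+[0,g_0]^\top\bigr)=Q\tau+u,\qquad J\ddot\vartheta=\tau_2+u_\vartheta,\\
Q=\begin{bmatrix}-\sin\vartheta&\cos\vartheta\\ \cos\vartheta&\sin\vartheta\end{bmatrix}=Q^\top=Q^{-1}.
\end{gather*}
The data used there have nominal mass $1$, true mass $m_{\rm a}\in[0.7,1.3]$, inertia $J\in[0.35,0.65]$, and disturbances $\|u\|\le4\sqrt2$ and $|u_\vartheta|\le4$. Here $G=Q$, so $P=I$ gives $\underline\lambda=1$. Since $Qp_1=b+[0,g_0]^\top$, we have $Q\dot\beta=(\tau+Qu)/m_{\rm a}-p_1$. Comparison with \eqref{eq:beta} shows that
\[
I+W=I/m_{\rm a},\qquad d=(1/m_{\rm a}-1)p_1+Qu/m_{\rm a}.
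\]
The assumptions thus hold with $c=1/1.3$, $\breve\Pi=[1,\|p_1\|]^\top$ and $\alpha=[10.6,0.6]^\top$.

As $Q$ is orthogonal, $\|\tau\|$ is bounded by a continuous function of $(\zeta,\dot\zeta,w,\hat\alpha)$. By Proposition~\ref{prop:cont}, $\ddot\vartheta$ is then bounded on bounded intervals, and solutions exist for all $t\ge t_0$. For $K=I$, $\ell_1=0.5$, $\ell_2=0.1$, $\varepsilon=1$ and $\kappa\ge0.13$, we get $\gamma=0.1$ and $D<28+\mu/2$. Hence \eqref{eq:kappa} bounds the asymptotic path error by $\sqrt{(280+5\mu)/\kappa}$. This is a worst-case bound and is not claimed to be sharp.

\subsection{An underactuated system with finite escape}
Let $n=3$, $m=2$, $M=I_3$, $C=0$, $A=B^\top=[I_2\ \ 0]$ and $g=[0,0,-2q_3^3]^\top$, with no uncertainty. Then $G=I$, $W=0$ and $d=0$, so Assumptions~\ref{as:gain}--\ref{as:env} hold. For every input, $\ddot q_3=2q_3^3$, and $q_3(t)=1/(1-t)$ is a solution on $[0,1)$. The assumptions therefore do not imply global existence when $m<n$. Any version of Theorem~\ref{thm:main} must either presuppose existence or refer to the interval of existence.

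\section{Conclusion}\label{sec:concl}
The boundedness theorem of \cite{source} follows, under its original assumptions, from one linear differential inequality for a weighted sum of the squared path, constraint and adaptive errors. The same inequality gives an explicit transient bound and an ultimate path error of order $\kappa^{-1/2}$. It also rules out finite escape of the path coordinates. Bounding the remaining coordinates of an underactuated system requires further hypotheses on its internal dynamics.

\appendix
\subsection*{Proof of Proposition~\ref{prop:cont}}
Let $t$ lie in the interval of existence and put $h:=t-t_0$. Since $V\ge0$, integrating \eqref{eq:diss} gives $2\theta\int_{t_0}^ta^2\le V(t_0)+Dh$. By \eqref{eq:gvf} and the Cauchy--Schwarz inequality,
\[
|w(t)-w(t_0)-(-1)^mh|^2\le\frac{h\,(V(t_0)+Dh)}{2\theta}.
\]
So $w$ is bounded on bounded intervals. By \eqref{eq:main}, $\phi$, $\beta$ and $\hat\alpha$ are bounded. Hence $\zeta=f(w)+\phi$ and $\dot\zeta=\beta+(-1)^mf'(w)-K\phi$ are bounded on bounded intervals as well.

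Now assume the data are continuous. Since $\eta=1/\max\{\|\upsilon\|,\mu\}$ and $s_\varepsilon$ are continuous, the closed-loop vector field is continuous in $(q,\dot q,w,\hat\alpha)\in\R^{2n+1+k}$, measurable in $t$, and bounded on compact sets. For such a field, Carath\'eodory's theorems \cite[Sec.~I.5]{hale} state that every initial condition has a maximal solution, and that a maximal solution with a finite terminal time is unbounded. By the preceding paragraph, only the entries of $(q,\dot q)$ outside $(\zeta,\dot\zeta)$ can be unbounded in finite time. There are no such entries when $m=n$. \hfill$\square$

\end{document}
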